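# Minimax Privacy-Preserving Filtering for Event Streams of Bounded Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private filters are usually designed as if their input were an arbitrary real signal, although event sensors report bits or small counts. This paper determines how much that knowledge is worth. For every linear system and every bound on the event rate, we characterize the least worst-case mean squared error of any mechanism that protects single events. The characterization is tight up to universal constants under concentrated differential privacy with parameter at most $1/2$, and up to $O(\ln(1/\delta))$ under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta$ small. It has three consequences. On binary streams, a biased linear two-stage mechanism is optimal among all nonlinear mechanisms within a factor that tends to $2$ as privacy increases. Real-time publication costs only a constant factor over off-line publication, for every system and horizon. For single-input time-invariant filters, the optimal error has a closed form in terms of the frequency response. When an individual can trigger many sensors, decision feedback still gains at most a constant, whereas a saturation placed before the noise can gain a power of the number of sensors.

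## I. Introduction

Monitoring systems for buildings, roads and power networks continuously publish statistics computed from events attributed to people. Differential privacy [3] limits what these statistics reveal about any one of them. The first real-time mechanisms treated specific filters driven by binary streams [4]–[6]. Le Ny and Pappas [2] and Le Ny [1] then proposed a general two-stage architecture, consisting of a pre-filter, additive Gaussian noise and a post-filter. In its zero-forcing equalization (ZFE) version, the two filters multiply to the desired system $F$. With a single input, the resulting mean squared error (MSE) is $\kappa^2\|F\|_1^2$, where $\kappa$ is the noise level per unit of sensitivity and $\|F\|_1$ is the average gain over frequencies.

This error does not depend on the input, and [1] observes that the noise can dominate when activity is low. That paper therefore introduces Wiener post-filters, as well as a decision-feedback loop meant to exploit the discrete values of the input. It optimizes these designs without the causality constraint, which is imposed afterwards. Three questions remain. What is the least achievable error on actual event streams? Are nonlinear mechanisms needed to reach it? How much is lost by operating in real time?

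The available optimality results do not settle these questions. For unrestricted inputs, arbitrary mechanisms reduce to signal-independent noise [7], and factorization mechanisms such as ZFE are optimal up to constants and the dependence on $\delta$ [8], [9]. They are also nearly optimal among unbiased mechanisms [10]. For bounded inputs, however, bias is useful, and these results no longer apply. The guarantees for convolutions in [11] concern fixed privacy parameters and lose polylogarithmic factors in the horizon. The projection mechanism of [12] exploits a bound on the total number of events, but it operates off-line and also loses polylogarithmic factors. Sparse inputs to the accumulator are treated in [13]. Real-time operation is known to be much more expensive than off-line operation for some nonlinear tasks [14] and for threshold monitoring [15]. To our knowledge, no constant-factor characterization was available for general linear systems on binary streams, even off-line.

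Our contributions are organized as follows. Section II states the problem for streams with at most $N$ expected events per sample. Section III describes a biased linear mechanism, computed by semidefinite programming. Section IV shows that it is within a constant of every other mechanism, and Section V that it is within a constant even of off-line mechanisms. Section VI treats time-invariant systems. For one input and $\kappa\ge1$, the optimal MSE is of order

$$
\kappa^2\Big(\int_0^{N/\kappa}F^\downarrow(x)\,dx\Big)^2+N\int_{N/\kappa}^{\infty}F^\downarrow(x)^2\,dx, \tag{1}
$$

where $F^\downarrow$ is the decreasing rearrangement of the gain of $F$. Thus only the strongest fraction $N/\kappa$ of the frequencies is worth transmitting. Section VII considers the multi-sensor adjacency relation of [1].

The analysis draws on two other literatures. In statistics, linear estimators are nearly minimax for a fixed Gaussian observation model, within $1.25$ over hyperrectangles in the diagonal case [16] and within a logarithm more generally [17]. Here the observation model is itself arbitrary, and we linearize it by an integration by parts related to the van Trees inequality and to score attacks [18]. Our treatment of causality adapts the interpolation theory of Hardy spaces and triangular matrices, due to Jones [19] and Pisier [20].

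**Notation:** $|x|$ or $|x|_2$ is the Euclidean norm, and $|x|_1$, $|x|_\infty$ are the other usual vector norms. For matrices, $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, $\|X\|_{(r)}$ is the $\ell_r$ norm of the singular values, and $\|X\|_F=\|X\|_{(2)}$. Integrals over frequency use $d\omega/2\pi$, and $\|F\|_r$ is the corresponding $L^r$ norm of a frequency response. The function $\mathrm{sat}$ clips its argument to $[-1,1]$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if also $b\lesssim a$. LTI stands for linear time-invariant.

## II. Problem Statement

### A. Generic Scenario

We observe $m$ sensors during $T$ periods and list the $n=mT$ samples $u_1,\dots,u_n$ in chronological order. The desired output is $y=Fu$, for a real matrix $F$. Let $E_j$ be the coordinate projection onto the outputs that must be published before $u_j$ is available, so that $E_1\preceq\dots\preceq E_n$. The causal matrices form the space

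$$
\mathcal C=\{X:\ E_jXe_j=0\text{ for all }j\}, \tag{2}
$$

and we assume $F\in\mathcal C$. The system may be time-varying, and publication delays can be included in the $E_j$.

The rate bound $N$ is either a positive integer or a number in $(0,1)$. Inputs belong to $\mathsf D=\{0,\dots,\lceil N\rceil\}^n$, and $\mathcal U_N$ is the set of distributions on $\mathsf D$ satisfying

$$
\mathbb E[u_j\mid u_1,\dots,u_{j-1}]\le N\quad\text{for all }j.
$$

For integer $N$ this is no restriction, so $N=1$ gives arbitrary binary streams. For $N<1$ we obtain point processes with conditional intensity at most $N$. No stationarity is assumed.

A mechanism $M$ maps $u\in\mathsf D$ to a random output $\hat y$. Its risk is

$$
R(M)=\sup_{\mathcal U_N}\ \mathbb E|\hat y-Fu|^2 .
$$

It operates in *real time* if the joint law of the outputs published up to any time depends only on the inputs available then. An *off-line* mechanism has no such constraint.

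### B. Differential Privacy

*1) Adjacency relations.* Two inputs are adjacent if their difference belongs to a set $\mathcal V$. Unless stated otherwise we protect single events, i.e., $\mathcal V=\{\pm e_1,\dots,\pm e_n\}$, as in [4]–[6]. For the *multi-sensor* relation of [1], $\mathcal V$ consists of the vectors in $\{-1,0,1\}^n$ with at most one nonzero entry per sensor. The two relations give the same privacy constraint when $m=1$. Privacy is required for all adjacent inputs in $\mathsf D$, however unlikely they are.

*2) Privacy definitions.* A mechanism is $(\epsilon,\delta)$-differentially private if its output laws $P,Q$ at any two adjacent inputs satisfy $Q(S)\le e^\epsilon P(S)+\delta$ for all events $S$. We call it *$\kappa$-private* if they satisfy

$$
\mathrm{Var}_P\Big(\frac{dQ}{dP}\Big)\le e^{1/\kappa^2}-1=:\frac{\vartheta}{\kappa^2}. \tag{3}
$$

This is Rényi differential privacy of order $2$ with parameter $\kappa^{-2}$ [24]. Note that $1\le\vartheta\le e-1$ for $\kappa\ge1$, and that $\vartheta\to1$ as $\kappa\to\infty$. We denote by $R^{\rm rt}_\kappa(F)$ and $R^{\rm off}_\kappa(F)$ the infimal risks of real-time and off-line $\kappa$-private mechanisms.

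*3) The Gaussian mechanism.* Suppose that $|G(u)-G(u')|\le1$ for adjacent inputs, and let $w$ be standard white Gaussian noise. Then $G(u)+\kappa w$, and any function of it, satisfies $\frac1{2\kappa^2}$-zero-concentrated differential privacy [25] and $\frac1\kappa$-Gaussian differential privacy [26]. It is $(\epsilon,\delta)$-differentially private for a choice $\kappa=\kappa_{\delta,\epsilon}$ given in [2], with $\kappa_{\delta,\epsilon}\lesssim\sqrt{\ln(1/\delta)}/\epsilon$ for $\epsilon\le1$ and $0<\delta\le1/4$.

Each of the first two guarantees implies (3), and all mechanisms that we construct are Gaussian. Our results on $R_\kappa$ therefore hold verbatim for those two definitions.

## III. Linear Mechanisms for Streams of Bounded Rate

We replace $F$ by a system $L$ that is cheaper to protect, and accept the bias due to $A=F-L$.

### A. Bias and Sensitivity Calculations

Let $\mathcal E$ be the set of positive semi-definite $n\times n$ matrices with unit diagonal. The bias is measured by the norm

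$$
\beta(A)^2=\max_{\Sigma\in\mathcal E}\mathrm{Tr}(A\Sigma A^T)=\min\{\mathrm{Tr}\,D:\ D\text{ diagonal},\ A^TA\preceq D\}, \tag{4}
$$

where the equality is semidefinite programming duality. In particular, $|Ax|\le\beta(A)|x|_\infty$. The noise is measured by

$$
\gamma(L)^2=\min\{\mathrm{Tr}\,C:\ Lvv^TL^T\preceq C\text{ for all }v\in\mathcal V\}. \tag{5}
$$

With $\mathcal P$ the convex hull of $\{vv^T:v\in\mathcal V\}$, this quantity has the known dual form [10]

$$
\gamma(L)=\max_{P\in\mathcal P}\|LP^{1/2}\|_{(1)}=\max_{P\in\mathcal P}\mathrm{Tr}\,(LPL^T)^{1/2}. \tag{6}
$$

Indeed, rescaling $C$ gives $2\gamma(L)=\inf_{C\succ0}\max_{P\in\mathcal P}[\mathrm{Tr}\,C+\mathrm{Tr}(C^{-1}LPL^T)]$, and (6) follows by the minimax theorem. In particular, $\gamma$ is a norm.

### B. Mechanism Optimization

Put $(\nu,c_N)=(0,1)$ for integer $N$, and $(\nu,c_N)=(N,2)$ for $N<1$. Define

$$
\Lambda^{\rm rt}_\kappa(F)=\min_{L\in\mathcal C}\Big\{\frac{N^2}{4}\beta(F-L)^2+\nu\|F-L\|_F^2+\kappa^2\gamma(L)^2\Big\}. \tag{7}
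$$

Define $\Lambda^{\rm off}_\kappa(F)$ in the same way, without the constraint $L\in\mathcal C$. Statements without a superscript apply to both cases. For single events, Schur complements turn (7) into a semidefinite program of polynomial size.

**Theorem 1.** *For either adjacency relation, let $L$ and $C$ be optimal in (7) and (5). Then*

$$
\hat y=Lu+\tfrac N2(F-L)\mathbf 1+\kappa C^{1/2}w \tag{8}
$$

*is a Gaussian mechanism with parameter $\kappa$ and risk at most $c_N\Lambda_\kappa(F)$. It operates in real time if $L\in\mathcal C$.*

*Proof.* Let $C^\dagger$ be the pseudo-inverse and $J=L^TC^\dagger L$. By (5), the range of $L$ lies in that of $C$, and

$$
\begin{bmatrix}C&L\\L^T&J\end{bmatrix}\succeq0,\qquad v^TJv\le1\quad(v\in\mathcal V). \tag{9}
$$

Hence (8) is a function of $(C^\dagger)^{1/2}Lu+\kappa w$, whose pre-filter has sensitivity at most $1$. Its error is $\mathbb E|A(u-\frac N2\mathbf 1)|^2+\kappa^2\mathrm{Tr}\,C$.

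For integer $N$, the first term is at most $N^2\beta(A)^2/4$. For $N<1$, write $u=x+\xi$, where $x_j\in[0,N]$ is the conditional mean of $u_j$. The $\xi_j$ are orthogonal, with variance at most $N$. The first term is then at most $2[N^2\beta(A)^2/4+N\|A\|_F^2]$. ∎

*Remark 1.* Up to an arbitrarily small loss, (8) has the two-stage form of [1]. Take $G$ lower triangular with $G^TG=(J+\eta I)/(1+m\eta)$, and $H=LG^{-1}$. Then $G$ has sensitivity at most $1$, $H$ is causal if $L$ is, and $HH^T\preceq(1+m\eta)C$. The ZFE mechanism corresponds to $L=F$.

## IV. Comparison with Nonlinear Mechanisms

### A. Linearization of an Arbitrary Mechanism

Let $M$ have finite risk. Denote by $\mu(u)$ and $C(u)$ the mean and covariance of its output at $u$. We extract a linear system from $M$ by averaging the increments of $\mu$ over a random stream.

Fix a positive definite $\Sigma\in\mathcal E$. Let $h:\mathbb R\to[0,N]$ be Lipschitz, strictly increasing on an interval, and constant on each side of it. Draw $g\sim\mathcal N(0,\Sigma)$, put $x_j=h(g_j)$, and let $\theta_j$ be the fractional part of $x_j$. Given $g$, obtain $u$ by rounding the $x_j$ independently, upward with probability $\theta_j$. The conditional law of $u$ belongs to $\mathcal U_N$.

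Let $u^{j+}$ and $u^{j-}$ be $u$ with its $j$th entry replaced by $\lceil x_j\rceil$ and $\lfloor x_j\rfloor$, and write $\nabla_jf=f(u^{j+})-f(u^{j-})$. One of these two inputs is $u$, and the other is equal or adjacent to it. With the convention $0/0=0$, define

$$
a=\mathbb E\,h'(g_1),\qquad \mathcal I=\mathbb E\frac{h'(g_1)^2}{\theta_1(1-\theta_1)}\in(0,\infty],\qquad \bar C=\mathbb E\,C(u),
$$

and define $L$ by its columns

$$
Le_j=\frac1a\,\mathbb E\big[h'(g_j)\nabla_j\mu\big]. \tag{10}
$$

**Lemma 1.** *If $M$ operates in real time, then $L\in\mathcal C$. In all cases, $A=F-L$ satisfies*

$$
a^2\,\mathrm{Tr}(A\Sigma A^T)+\frac{a^2}{\mathcal I}\|A\|_F^2+\mathrm{Tr}\,\bar C\le R(M). \tag{11}
$$

*Proof.* In real time, $E_j\nabla_j\mu=0$, which gives the first claim.

Let $b(u)=Fu-\mu(u)$, so that $\mathbb E|b(u)|^2+\mathrm{Tr}\,\bar C\le R(M)$. Almost surely, $h'(g_j)\ne0$ implies $\theta_j\neq0$. Hence $\mathbb E[h'(g_j)\nabla_jb]=aAe_j$.

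The function $g\mapsto\mathbb E[b(u)\mid g]$ is Lipschitz, with $j$th partial derivative $h'(g_j)\mathbb E[\nabla_jb\mid g]$ almost everywhere. Gaussian integration by parts gives

$$
\mathbb E\big[b(u)(\Sigma^{-1/2}g)^T\big]=aA\Sigma^{1/2}.
$$

If $\mathcal I<\infty$, consider also

$$
\zeta_j=\frac{h'(g_j)(u_j-x_j)}{\theta_j(1-\theta_j)}.
$$

Given $g$, these variables are independent and centered. They are therefore orthogonal to one another and to $g$. Moreover, $\mathbb E\zeta_j^2=\mathcal I$, and averaging first over $u_j$ gives $\mathbb E[b(u)\zeta_j]=aAe_j$.

Now apply Bessel's inequality to each coordinate of $b(u)$, using the components of $\Sigma^{-1/2}g$ and, if $\mathcal I<\infty$, the variables $\zeta_j/\sqrt{\mathcal I}$. ∎

### B. Lower Bound for All Mechanisms

**Theorem 2.** *Let $F\in\mathcal C$ be arbitrary. Both in real time and off-line:*

1. *If $N$ is an integer, then $\ \dfrac{1}{2\vartheta}\Lambda_\kappa(F)\le R_\kappa(F)\le\Lambda_\kappa(F)$.*
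2. *If $N<1$, then $\ \vartheta^{-1}\Lambda_\kappa(F)\lesssim R_\kappa(F)\le2\Lambda_\kappa(F)$.*
3. *If $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2\min(N,1)/4$, every $(\epsilon,\delta)$-differentially private mechanism has risk $\gtrsim\Lambda_{1/\epsilon}(F)$. For $\delta>0$, risk $\lesssim\ln(1/\delta)\Lambda_{1/\epsilon}(F)$ is achievable.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, let

$$
f(L,\Sigma)=\tfrac{N^2}{4}\mathrm{Tr}(A\Sigma A^T)+\nu\|A\|_F^2+\kappa^2\gamma(L)^2,\qquad A=F-L.
$$

Suppose that, for every positive definite $\Sigma\in\mathcal E$, the matrix (10) satisfies $f(L,\Sigma)\le cR(M)$. All these matrices lie in the compact convex set $\{\kappa^2\gamma(L)^2\le cR(M)\}$, intersected with $\mathcal C$ in real time. By continuity, the minimum of $f(\cdot,\Sigma)$ on this set is at most $cR(M)$ for singular $\Sigma$ as well. Since $f$ is convex in $L$ and affine in $\Sigma$, the minimax theorem gives $\Lambda_\kappa(F)\le cR(M)$. It remains to bound $f(L,\Sigma)$.

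If $M$ is $\kappa$-private, (3) and the Cauchy–Schwarz inequality give, for every vector $\psi$,

$$
(\psi^T\nabla_j\mu)^2\le\frac{\vartheta}{\kappa^2}\,\psi^TC(u)\psi .
$$

This is the Hammersley–Chapman–Robbins bound, also used in [10]. Applying Cauchy–Schwarz to (10), we obtain $\kappa^2(\psi^TLe_j)^2\le\vartheta a^{-2}\mathbb E[h'(g_1)^2]\,\psi^T\bar C\psi$. Hence

$$
\kappa^2\gamma(L)^2\le\vartheta\,\frac{\mathbb E[h'(g_1)^2]}{a^2}\,\mathrm{Tr}\,\bar C. \tag{12}
$$

*Part 1.* Take $h_0(s)=\frac N2(1+\mathrm{sat}(s/\lambda))$, and let $p_\lambda=\mathbb P(|g_1|<\lambda)$. Then $a=Np_\lambda/(2\lambda)$ and $\mathbb E[h_0'^2]/a^2=1/p_\lambda$. By (11) and (12),

$$
f(L,\Sigma)\le\max\Big\{\frac{\lambda^2}{p_\lambda^2},\ \frac{\vartheta}{p_\lambda}\Big\}R(M).
$$

For $\lambda=0.7$ we have $p_\lambda>1/2$, so the maximum is less than $2\vartheta$.

*Part 2.* Let $N_0=\min(N,1)$ and $S(t)=\lfloor t\rfloor+\sin^2\big(\frac\pi2(t-\lfloor t\rfloor)\big)$. Take

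$$
h_1(s)=N_0\,S\Big(\frac{\lceil N\rceil}{2}\big(1+\mathrm{sat}(s)\big)\Big).
$$

For $|s|<1$, let $\alpha$ be the argument of the sine. Then $h_1'=\frac{\pi N}{2}\sin\alpha\cos\alpha$ and $\theta=N_0\sin^2\alpha$. Also, $h_1$ increases by $N$ on $[-1,1]$, where the Gaussian density exceeds $1/5$. Thus, for every admissible $N$,

$$
a\ge N/5,\qquad h_1'\le N,\qquad h_1'^2\le\frac{3N^2}{N_0}\,\theta(1-\theta). \tag{13}
$$

In particular, $a^2/\mathcal I\ge N_0/75$. Now (11) and (12) give $f(L,\Sigma)\le75\vartheta R(M)$.

*Part 3.* Keep $h_1$. Let $p$ and $q$ be the output densities, relative to a common measure, at $u$ and at the other one of $u^{j\pm}$. Let $V_p,V_q$ be the corresponding variances of $\psi^T\hat y$, and let $\Delta=|\psi^T\nabla_j\mu|$. Write

$$
q-p=r+(q-e^\epsilon p)_+-(e^{-\epsilon}p-q)_+,\qquad |r|\le2\epsilon p .
$$

The two positive parts have mass at most $\delta$, and they are bounded by $q$ and $p$ respectively. Integrating $\psi^T(\hat y-\mu(u))$ against this identity yields

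$$
\Delta\le2\epsilon\sqrt{V_p}+\sqrt{\delta(V_q+\Delta^2)}+\sqrt{\delta V_p}.
$$

Since $\delta\le1/4$, it follows that $\Delta^2\le32\epsilon^2V_p+16\delta(V_p+V_q)$.

Put $V^\pm=\psi^TC(u^{j\pm})\psi$. Then

$$
\mathbb E[\theta_j(1-\theta_j)(V_p+V_q)]\le\mathbb E[\theta_jV^++(1-\theta_j)V^-]=\psi^T\bar C\psi .
$$

Using (13), we find

$$
(\psi^TLe_j)^2\le a^{-2}\,\mathbb E[h_1'(g_j)^2\Delta^2]\lesssim(\epsilon^2+\delta/N_0)\,\psi^T\bar C\psi .
$$

Therefore $\epsilon^{-2}\gamma(L)^2\lesssim\mathrm{Tr}\,\bar C$, and (11) gives $f(L,\Sigma)\lesssim R(M)$ with $\kappa=1/\epsilon$. ∎

### C. Discussion

The factor $2$ cannot be replaced by $1$. For a single sum of $n$ bits, $\Lambda_\kappa$ is the linear minimax risk for a bounded normal mean. A nonlinear estimator improves on it by a factor close to $1.25$ for a suitable ratio $n/\kappa$ [16].

The exponential growth of $\vartheta$ as $\kappa\to0$ is also unavoidable. For $F=I$ and $N=1$, we have $\Lambda_\kappa=n\kappa^2/(1+4\kappa^2)$, whereas thresholding $u+\kappa w$ has risk at most $ne^{-1/(8\kappa^2)}$. Detection thus helps substantially only when single events are poorly hidden.

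## V. The Cost of Real-Time Operation

Simply discarding the non-causal part of an off-line design can multiply $\gamma$ by a factor of order $\ln T$. For example, this operation turns the all-ones matrix into the accumulator. We show that some other causal decomposition of $F$ always loses only a constant.

Call a space of the form (2), for some ordering of the columns, a *staircase space*. If $\mathcal S$ is one, so is $\mathcal S^\perp$, by reversing the order. Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. It commutes with right multiplication by diagonal matrices. Fix a diagonal $W\succ0$, and put

$$
[X]_r=\|XW^{2/r-1}\|_{(r)},\qquad1\le r\le\infty .
$$

Conjugate exponents give dual norms, and $[X]_2=\|X\|_F$. Hölder's inequality for singular values, applied to $(XW^{-1})X^T$ and $(XW)X^T$, gives

$$
[X]_4^2\le[X]_\infty[X]_2,\qquad[X]_{4/3}^2\le[X]_1[X]_2. \tag{14}
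$$

We also need the following case of Macaev's theorem on triangular truncation:

$$
[\Pi X]_4\le2[X]_4. \tag{15}
$$

To check it, assume $W=I$ and let $S=\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$. Let $K$ be the skew-symmetric matrix built in the same way from $2\Pi X-X$. Since the $E_j$ are nested, $S+K$ is strictly triangular after a permutation of the indices. Expanding $\mathrm{Tr}(S+K)^4=0$, in which the terms odd in $K$ vanish, gives $\|K\|_{(4)}^4\le6\|S\|_{(4)}^2\|K\|_{(4)}^2$. This implies (15), because $(1+\sqrt6)/2<2$.

### A. Causal Decompositions

For $W=I$, the operator and nuclear norm bounds of Lemma 3 below are due to Pisier [20]. We need arbitrary weights and simultaneous control of the Frobenius norm. The proof combines a completion of the kind found by Kaftal, Larson and Weiss [21] with duality and gluing arguments in the style of [20], [22].

**Lemma 2.** *Let $\mathcal S$ be a staircase space, $X$ a matrix and $c_0=1+\sqrt2$.*

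1. *There is $Y$ with $\Pi Y=\Pi X$, $[Y]_\infty\le\sqrt2[X]_\infty$ and $[Y]_2\le\sqrt2[\Pi X]_2$.*
2. *There is $Y$ with $\Pi Y=\Pi X$, $[Y]_1\le c_0[X]_1$ and $[Y]_2\le c_0[\Pi X]_2$.*
3. *If $\Pi X_\infty=\Pi X_1=V$, then $[V]_2\le7\sqrt{[X_\infty]_\infty[X_1]_1}$.*
4. *If $X\in\mathcal S$ and $t>0$, then $X=X'+X''$ with $X',X''\in\mathcal S$ and*

$$
[X']_\infty\le7t,\qquad[X']_2\le8[X]_2,\qquad[X'']_1\le7[X]_2^2/t.
$$

*Proof.* 1) We prove the second bound column by column. We may therefore assume $W=I$ and $\|X\|_{(\infty)}\le1$. Let $x_j$ be the columns of $X$ and $v_j=E_jx_j$. We construct $y_n,\dots,y_1$ such that $E_jy_j=v_j$ and $S_j:=2I-\sum_{i>j}y_iy_i^T\succ0$.

Suppose that the $y_i$ with $i>j$ have been chosen. Since $E_jy_i=E_jx_i$ for these indices, the compression $K_j$ of $S_j$ to the range of $E_j$ satisfies $K_j\succeq I+v_jv_j^T$. Set $y_j=S_jK_j^{-1}v_j$. Then $E_jy_j=v_j$, and

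$$
\tfrac12|y_j|^2\le y_j^TS_j^{-1}y_j=v_j^TK_j^{-1}v_j\le\frac{|v_j|^2}{1+|v_j|^2}<1 .
$$

Hence $S_{j-1}\succ0$ and $|y_j|\le\sqrt2|v_j|$. Finally, $S_0\succ0$ gives $\|Y\|_{(\infty)}\le\sqrt2$.

2) Let $Z=Z_\infty+Z_2$ belong to $\mathcal S^\perp$, with arbitrary summands. Apply part 1 to $Z_\infty$ and the staircase space $\mathcal S^\perp$, obtaining $Y'$. Both $Z_\infty-Y'$ and $Z_2+Y'$ belong to $\mathcal S^\perp$, and $[Y']_2\le\sqrt2[Z_2]_2$. Thus

$$
\langle X,Z\rangle=\langle X,Z_\infty-Y'\rangle+\langle\Pi X,Z_2+Y'\rangle\le c_0\big([X]_1[Z_\infty]_\infty+[\Pi X]_2[Z_2]_2\big).
$$

The infimum of the right side over decompositions defines a seminorm on all matrices. A Hahn–Banach extension of $\langle X,\cdot\rangle$ from $\mathcal S^\perp$ is represented by the required $Y$.

3) Obtain $Y_\infty$ from $X_\infty$ by part 1, and $Y_1$ from $X_1$ by part 2. By (14) and (15),

$$
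[V]_2^2=\langle\Pi Y_\infty,Y_1\rangle\le2[Y_\infty]_4[Y_1]_{4/3}\le2\sqrt2\,c_0\,[V]_2\sqrt{[X_\infty]_\infty[X_1]_1},
$$

and $2\sqrt2c_0<7$.

4) Assume $X\ne0$ and put $t'=[X]_2^2/t$. On $\mathcal S$, consider the norm $\min\{[X']_\infty/t+[X'']_1/t'\}$, where the minimum is over decompositions within $\mathcal S$. Let $Z\in\mathcal S$ have dual norm at most $1$. By Hahn–Banach, $Z$ is the projection onto $\mathcal S$ of two matrices $Z_1,Z_\infty$ with $[Z_1]_1\le1/t$ and $[Z_\infty]_\infty\le1/t'$.

Part 3 for $\mathcal S^\perp$ gives $[Z]_2\le7/[X]_2$, so $\langle X,Z\rangle\le7$. Thus $X$ has norm at most $7$, which proves the first and third bounds. The second follows from

$$
[X']_2^2=\langle X',X\rangle-\langle X',X''\rangle\le[X']_2[X]_2+49[X]_2^2. \qquad∎
$$

**Lemma 3.** *There is a universal constant $c_1$ with the following property. If $F=A+L\in\mathcal C$, then $F=A'+L'$ with $A',L'\in\mathcal C$ and*

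$$
[A']_\infty\le c_1[A]_\infty,\qquad[A']_2\le c_1[A]_2,\qquad[L']_1\le c_1[L]_1 .
$$

*Proof.* Assume $A\ne0$, take $\mathcal S=\mathcal C$, and let $V=\Pi A=\Pi(-L)$. Obtain $Y_\infty$ from $A$ and $Y_1$ from $-L$ by parts 1 and 2 of Lemma 2. The matrices $A-Y_\infty$, $L+Y_1$ and $X=Y_\infty-Y_1$ are causal and add up to $F$.

We have $[X]_2\le4[V]_2$. This gives $[X]_2\le4[A]_2$ and, by part 3, $[X]_2^2\lesssim[A]_\infty[L]_1$. Split $X$ by part 4 with $t=[A]_\infty$, and take $A'=A-Y_\infty+X'$ and $L'=L+Y_1+X''$. ∎

### B. Comparison with Off-Line Mechanisms

**Theorem 3.** *For every $F\in\mathcal C$, every $N$ and every $\kappa$, we have $\Lambda^{\rm rt}_\kappa(F)\lesssim\Lambda^{\rm off}_\kappa(F)$. Consequently, for $\kappa\ge1$,*

$$
R^{\rm rt}_\kappa(F)\asymp R^{\rm off}_\kappa(F).
$$

*Proof.* Let $F=A+L$ be optimal off-line. By (4), $A^TA\preceq\beta(A)^2D$ for some diagonal $D\succeq0$ of unit trace. Consider the compact convex set

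$$
\mathcal K=\{L'\in\mathcal C:\ \beta(F-L')\le\sqrt3c_1\beta(A),\ \ \|F-L'\|_F\le c_1\|A\|_F\}.
$$

For single events, $\mathcal P$ consists of the diagonal matrices $P\succeq0$ of unit trace. Given such a $P$, choose $W^2=D+P+I/n$, which has trace $3$. Then $[A]_\infty\le\beta(A)$, and $[L]_1\le\sqrt3\gamma(L)$ by (6). Apply Lemma 3. Since $\beta(A')\le\sqrt3[A']_\infty$, we have $L'\in\mathcal K$. Moreover,

$$
\|L'P^{1/2}\|_{(1)}\le[L']_1\le\sqrt3c_1\gamma(L).
$$

The left side is convex in $L'$. It equals $\mathrm{Tr}(L'PL'^T)^{1/2}$ and is therefore concave in $P$. By the minimax theorem, a single $L'\in\mathcal K$ satisfies the bound for all $P$, so $\gamma(L')\le\sqrt3c_1\gamma(L)$. Hence $\Lambda^{\rm rt}_\kappa\le3c_1^2\Lambda^{\rm off}_\kappa$, and Theorem 2 gives the last claim. ∎

## VI. Time-Invariant Systems

Now let $F$ be a causal LTI system, and let $F_T$ be its matrix over $T$ periods. The steady-state MSE $e(M)$ of a mechanism is the upper limit, as $T\to\infty$, of its risk over $T$ periods divided by $T$. An *LTI two-stage mechanism* is

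$$
\hat y=H(Gu+\kappa w)+\tfrac N2(F-HG)\mathbf 1,
$$

where $G,H$ are causal LTI systems and $G$ has sensitivity at most $1$.

To pass from matrices to filters, associate with a matrix $X$ of $T\times T$ blocks the frequency response

$$
\tilde X(\omega)=\frac1T\sum_{s,t}X_{st}e^{-\mathrm i\omega(s-t)}=U^*XU,\qquad U=T^{-1/2}\,\mathrm{col}(e^{\mathrm i\omega t}I)_{0\le t<T}.
$$

Since $U$ is an isometry, this map preserves positive semi-definiteness, and $\tilde X^*\tilde X\preceq\widetilde{X^TX}$. The frequency average of $\tilde X$ is the average of the diagonal blocks of $X$. Also, $\tilde F_T$ is the Fejér mean of $F$.

Apply this map to an optimal decomposition $F_T=A+L$, with $D,C,J$ as in (4) and (9). Then $\tilde D$ is constant and diagonal, and

$$
\tilde A^*\tilde A\preceq\tilde D,\quad \mathrm{Tr}\,\tilde D=\frac{\beta(A)^2}{T},\quad\|\tilde A\|_2^2\le\frac{\|A\|_F^2}{T},\quad\begin{bmatrix}\tilde C&\tilde L\\\tilde L^*&\tilde J\end{bmatrix}\succeq0,\quad\int\mathrm{Tr}\,\tilde C=\frac{\gamma(L)^2}{T}. \tag{16}
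$$

### A. Multi-Input System Approximation

**Theorem 4.** *Let $F$ have an absolutely summable impulse response. For either adjacency relation and every $\eta>0$, there is an LTI two-stage mechanism with stable rational filters such that*

$$
e(M)\le c_N\liminf_{T\to\infty}T^{-1}\Lambda^{\rm rt}_\kappa(F_T)+\eta .
$$

*In particular, for single events and integer $N$, the infimal MSE of these mechanisms is at most $2\vartheta$ times that of any real-time $\kappa$-private mechanism.*

*Proof.* Let $v$ be a difference of adjacent streams, extended by zero to negative times, with Fourier transform $\hat v$. Put $v^\tau=(v_{\tau+t})_{0\le t<T}$. Then

$$
\int\hat v^*\tilde J\hat v=\frac1T\sum_{\tau\in\mathbb Z}(v^\tau)^TJv^\tau .
$$

Within a residue class modulo $T$, the vectors $v^\tau$ involve disjoint sets of sensors, so all their signed sums belong to $\mathcal V$. Averaging (9) over the signs shows that each class contributes at most $1$ to the sum. The integral is therefore at most $1$.

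By the matrix Fejér–Riesz theorem, $(\tilde J+\eta'I)/(1+m\eta')=G^*G$ for a causal finite impulse response filter $G$ with a stable causal inverse. Its sensitivity is at most $1$. The filter $H=\tilde LG^{-1}$ is stable and causal, and (16) gives $\|H\|_2^2\le(1+m\eta')\gamma(L)^2/T$.

Finally, $F-HG=\tilde A+(F-\tilde F_T)$, and $\|F-\tilde F_T\|_\infty\to0$. Over any horizon $T'$, (16) bounds the squared $\beta$ and Frobenius norms of the matrix of $\tilde A$ by $T'/T$ times those of $A$. Since $\Lambda_\kappa^{\rm rt}(F_T)/T$ is bounded, the error calculation of Theorem 1 gives the claim for a suitable large $T$ and small $\eta'$. The last statement follows from Theorem 2. ∎

### B. Closed Form for Single-Input Systems

Let $m=1$, with any number of outputs. We only assume that $F$ belongs to the Hardy space $\mathcal H_1$, i.e., that it is causal with an integrable frequency response. Let $F^\downarrow$ be the decreasing rearrangement of $|F(e^{\mathrm i\omega})|$ on $(0,1)$, set to zero on $[1,\infty)$. Denote the expression (1) by $\Phi$.

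**Theorem 5.** *For $\kappa\ge1$, we have $\liminf_TT^{-1}R^{\rm off}_\kappa(F_T)\gtrsim\Phi$. Conversely, the LTI two-stage mechanism constructed below has $e(M)\lesssim\Phi$.*

*Proof.* Assume $F\ne0$. Put $s=N/\kappa$, $\lambda=F^\downarrow(s)$ and $K=\kappa\int_0^sF^\downarrow$, so that $N\lambda\le K$. For integer $N$, the second term of (1) is at most $N\lambda^2\le K^2$.

For the lower bound, consider any decomposition $F=A+L$ of the frequency response. Integrating over a set of measure at most $s$ gives $K\le N\|A\|_\infty+\kappa\|L\|_1$. Also,

$$
N\int_s^\infty(F^\downarrow)^2\le N\int\min(|F|,\lambda)^2\le2N\|A\|_2^2+2N\lambda\|L\|_1\le2N\|A\|_2^2+2K\kappa\|L\|_1 .
$$

Thus $\Phi\lesssim N^2\|A\|_\infty^2+\nu\|A\|_2^2+\kappa^2\|L\|_1^2$. Apply this to $F=\tilde A+(\tilde L+F-\tilde F_T)$, obtained from the off-line optimum. By (16), $|\tilde L|^2\le\tilde J\,\mathrm{Tr}\,\tilde C$. Since $\int\tilde J\le1$, we get $\|\tilde L\|_1^2\le\int\mathrm{Tr}\,\tilde C$. Fejér means converge in $L^1$, so $\Phi\lesssim\liminf_TT^{-1}\Lambda_\kappa^{\rm off}(F_T)$. Theorem 2 completes this part.

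For the upper bound, take $L=F$ if $s\ge1$. Otherwise $\lambda>0$, and we use the analytic cut-off from the elementary proofs of Jones's theorem, see [23]. Let $\phi$ be the scalar outer (minimum phase) filter with

$$
|\phi|=\min(1,\lambda/|F|)
$$

and positive leading coefficient $\phi_0=\exp\int\ln|\phi|$. Set

$$
L=(1-\phi)^2F. \tag{17}
$$

Then $A=F-L=\phi(2-\phi)F$ satisfies $|A|\le3\min(|F|,\lambda)$. Hence $N\|A\|_\infty\le3K$. Since $Ns\lambda^2\le K^2$, we also have $N\|A\|_2^2\le9\Phi$. Next,

$$
\|1-\phi\|_2^2\le2(1-\phi_0)\le-2\int\ln|\phi|\le\frac2\lambda\int(|F|-\lambda)_+,
$$

and therefore

$$
\|L\|_1\le\lambda\|1-\phi\|_2^2+4\int(|F|-\lambda)_+\le6K/\kappa .
$$

Now apply the ZFE design of [1] to $L$. That is, take $G$ outer with $|G|^2=|L|/\|L\|_1$ and $H=L/G$, or $G=H=0$ if $L=0$. The sensitivity is at most $1$, and the noise power is $\kappa^2\|L\|_1^2\le36K^2$. As in Theorem 1, the bias contributes at most $c_N(N^2\|A\|_\infty^2/4+\nu\|A\|_2^2)\lesssim\Phi$. ∎

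The design (17) needs only one more spectral factorization than ZFE. For $N\ge\kappa$, (1) reduces to the ZFE error. Otherwise the improvement can be unbounded.

*Example 1.* The leaky accumulator $F(z)=1/(1-(1-1/\tau)z^{-1})$, with $\tau\ge2$, has $F^\downarrow(x)\asymp1/(x+1/\tau)$ on $(0,1)$. For $N\le\kappa/2$, the optimal MSE is of order

$$
\kappa^2\ln^2(1+N\tau/\kappa)+\min(\kappa,N\tau),
$$

compared with $\kappa^2\ln^2\tau$ for ZFE. It depends on the number $N\tau$ of events within the memory of the filter, rather than the number of samples. If a given event process is sampled more and more finely, the optimal error stays bounded while the ZFE error diverges.

*Example 2.* For $0<\alpha<1$, the filter $F(z)=(1-z^{-1})^{-\alpha}$ computes a polynomially decayed sum of the kind studied in [6]. On arbitrary binary streams, the optimal MSE is of order $\kappa^{2\alpha}$, compared with $\kappa^2$ for ZFE, with constants depending on $\alpha$.

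## VII. Individuals Detected by Several Sensors

In this section, $\mathcal V$, $\gamma$ and $\Lambda$ refer to the multi-sensor relation. This relation increases $\gamma$ by a factor of at most $m$, so Theorem 2 remains valid with an additional loss of $m^2$. Whether a loss growing with $m$ actually occurs depends on where the nonlinearity is placed.

### A. Decision Feedback and Other Nonlinear Post-Filters

**Theorem 6.** *Let $\hat y=\Psi(Gu+\kappa w)$, where $G$ is linear, $|Gv|\le1$ on $\mathcal V$, and $\Psi$ is arbitrary. The risk is at least $\Lambda_\kappa(F)/(2.2\,\vartheta)$ for integer $N$, and $\gtrsim\Lambda_\kappa(F)/\vartheta$ for $N<1$.*

*Proof.* We use the construction of Section IV-A. Fix $v\in\mathcal V$ and condition on $(g,u)$. Put

$$
c_j=v_jh'(g_j)/\|h'\|_\infty,\qquad \sigma_j=\mathrm{sign}(x_j-u_j),\qquad G_j=Ge_j/\kappa .
$$

All sign changes of $v$ lie in $\mathcal V$. By convexity, $|\sum_jc_jG_j|\le1/\kappa$. By averaging over signs, $\sum_{j:v_j\ne0}|G_j|^2\le1/\kappa^2$.

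The likelihood ratio of $u+\sigma_je_j$ against $u$ is $\ell_j=\exp(\sigma_jG_j^Tw-\sigma_j^2|G_j|^2/2)$. Hence $\sum_jc_j\nabla_j\mu$ is the covariance of $\hat y$ with $Z=\sum_jc_j\sigma_j\ell_j$. Expanding $\mathrm{Cov}(\ell_i,\ell_j)=\exp(\sigma_i\sigma_jG_i^TG_j)-1$ gives

$$
\mathrm{Var}\,Z=\sum_{k\ge1}\frac1{k!}\Big|\sum_jc_j\sigma_j^{k+1}G_j^{\otimes k}\Big|^2\le\sum_{k\ge1}\frac{\kappa^{-2k}}{k!}=\frac{\vartheta}{\kappa^2}.
$$

Here we used the first bound above for $k=1$, and the triangle inequality with the second bound for $k\ge2$.

By Cauchy–Schwarz, (12) now holds with $\|h'\|_\infty^2$ in place of $\mathbb E[h'^2]$. For integer $N$, take $h_0$ with $\lambda=1$. Then $\|h_0'\|_\infty/a=N/(2a)=1/p_1$, and $p_1^{-2}<2.2$. For $N<1$, take $h_1$ and use (13). Conclude by the minimax argument of Theorem 2. ∎

This covers the decision-feedback mechanisms of [1], as well as maximum-likelihood sequence detection. It concerns the worst case over $\mathcal U_N$, and does not exclude larger gains for a particular input distribution.

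### B. Saturating Pre-Filters

**Theorem 7.** *Let $N=\kappa=1$. For every sufficiently large prime $m$, there is a time-varying system with $m$ sensors and $T=m$ for which every mechanism of Theorem 6 has risk $\gtrsim m^2$, while a Gaussian mechanism with a nonlinear pre-filter has risk $\lesssim m^{15/8}\ln m$.*

*Proof.* *The system.* Identify the sensor–time pairs $(i,t)$ with $\mathbb F_m^2$. Let $d=\lceil m^{3/8}\rceil$. Consider the $dm$ lines $\ell=\{t=ki+c\}$ with $0\le k<d$, which represent trajectories at $d$ different speeds. Their indicators $\mathbf 1_\ell$ belong to $\mathcal V$.

Let $B$ have columns $\mathbf 1_\ell-\mathbf 1/m$. Columns with different slopes are orthogonal, and the lines of each slope partition the plane. Hence $BB^T=mQ$, where $Q$ is an orthogonal projection of rank $q=d(m-1)$ with constant diagonal $q/m^2$. With $z(u)=B^Tu/m$, we have $Qu=Bz(u)$, and $|z(u)|^2\le m$ on binary inputs.

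Put $r=\lceil m\sqrt d\rceil$ and $s=\lfloor r/\ln m\rfloor$. Let $F$ be the projection onto a uniformly random $r$-dimensional subspace of the range of $Q$, with all outputs published in the last period. For fixed $x$ in that range, [27, Lemma 2.2] gives

$$
\mathbb P\big(|Fx|^2>20(r/q)|x|^2\big)\le e^{-8r}.
$$

Apply this to all $Qe_j$, and to all $Bz$ with $z$ in $\frac12$-nets of the unit spheres of the $s$-dimensional coordinate subspaces. There are at most $m^2+(5dm)^s\le e^{5r}$ such vectors. We can therefore fix $F$ so that

$$
F_{jj}\le\frac{20r}{m^2},\qquad|FBz|^2\lesssim\frac rd\Big(|z|_2^2+\frac{|z|_1^2}{s}\Big)\quad\text{for all }z. \tag{18}
$$

The second bound passes from $s$-sparse vectors to all $z$ by cutting $z$ into blocks of $s$ entries in order of decreasing magnitude.

*Linear pre-filters.* Let $F=A+L$ and $x=\mathrm{Tr}(LF)/r$. The matrix $m^2F/(20r)$ has diagonal entries at most $1$, so

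$$
\beta(A)^2\ge\frac{m^2}{20r}\|AF\|_F^2\ge\frac{m^2}{20}(1-x)^2 .
$$

The average of $\mathbf 1_\ell\mathbf 1_\ell^T$ dominates $Q/d\succeq F/d$. By (6), $\gamma(L)^2\ge r^2x^2/d\ge m^2x^2$. Thus $\Lambda_1(F)\gtrsim m^2$, and Theorem 6 applies.

*The nonlinear pre-filter.* Let $\tau=m^{-1/8}$. Let $\bar z(u)$ be $z(u)$ clipped entrywise to $[-\tau,\tau]$, and set $\Gamma(u)=FB\bar z(u)$. We have $|z-\bar z|_2^2\le m$ and $|z-\bar z|_1\le m/\tau$. By (18),

$$
|Fu-\Gamma(u)|^2\lesssim\frac{m^2}{\sqrt d}+\frac{m^2\ln m}{d\tau^2}\lesssim m^{15/8}\ln m .
$$

Next, let adjacent inputs differ on a set $S$, so that $|S|\le m$, and let $\xi$ be the resulting change in $\bar z$. Then

$$
|\xi_\ell|\le\min\{2\tau,\ (|S\cap\ell|+1)/m\},\qquad\text{and hence}\quad|\xi|_1\le2d .
$$

Call $\ell$ rich if $|S\cap\ell|>2\sqrt m$. Two lines share at most one point, so any $k$ lines satisfy $\sum|S\cap\ell|\le m+k^2/2$. Taking $k=\lceil\sqrt m\rceil$ shows that there are fewer than $\sqrt m$ rich lines. The same inequality then shows that they contribute at most $3$ to $|\xi|_1$. On the other lines, $|\xi_\ell|\le3/\sqrt m$. Therefore

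$$
|\xi|_2^2\le6\tau+6d/\sqrt m\lesssim m^{-1/8},\qquad|\xi|_1^2/s\lesssim m^{-1/8}.
$$

By (18), the squared sensitivity of $\Gamma$ is $\lesssim(r/d)m^{-1/8}$. Gaussian noise calibrated to it within the $r$-dimensional range of $F$ adds an error $\lesssim(r^2/d)m^{-1/8}\lesssim m^{15/8}$. ∎

## VIII. Conclusion

For event streams of bounded rate, the linear two-stage architecture is optimal up to constants once the zero-forcing constraint is removed, provided single events are protected with $\kappa\ge1$. Neither nonlinear processing nor access to future inputs changes the order of the error, which is given by (7) in general and by (1) for single-input LTI systems.

Several questions remain open. We have not determined the exact dependence on $\delta$, nor given a matching mechanism for $\delta=0$. The constant in Theorem 3 is large and probably far from optimal. For the multi-sensor relation, Theorem 7 shows that near-optimal mechanisms must in general process the data nonlinearly before perturbing it, and their error remains to be characterized.
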